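\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\Sn}{\mathcal S_\infty}
\newcommand{\Tn}{\mathcal T_\infty}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Order Assignment and Stabilization of Port-Hamiltonian Descriptor Systems by Derivative and Low-Rank Proportional Output Feedback}
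\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real, square, linear time-invariant port-Hamiltonian descriptor systems, we determine all pairs $(r,p)$ for which derivative output feedback, together with a proportional gain of rank at most $p$, yields a regular port-Hamiltonian closed loop of index at most one and dynamical order $r$. We also determine the pairs for which this closed loop can be made asymptotically stable. The case $p=0$ is pure derivative feedback. No observability or controllability is assumed. Except for lossless systems with $p=0$, which are treated separately, generic gains from an explicit family minimize the geometric multiplicities of all imaginary eigenvalues simultaneously.
\end{abstract}

\section{Introduction}\label{S1}

Port-Hamiltonian (pH) models describe a physical system through the storage, routing and dissipation of energy \cite{SchJ14}. Network modelling adds algebraic constraints and leads to pH descriptor systems \cite{BeaMXZ18,MehU23}. The pencil of such a system may be singular or of index two, and it may have undamped modes \cite{MehMW18}. One then looks for a feedback that makes the closed loop regular, of index at most one and, if possible, asymptotically stable, without losing the pH structure. With derivative feedback one can also choose the dynamical order, that is, the rank of the leading coefficient.

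For descriptor systems without structure, regularization and order assignment by output feedback are treated in \cite{BunMN94,ChuCH98,ChuH99,ChuMN99}. For pH systems with $Q=I$ (see Section~\ref{S2} for the notation), Chu and Mehrmann \cite{ChuM25} characterize stabilization by proportional feedback, the existence of a regularizing derivative feedback, and the orders attainable when the two are combined. Shi and Zhang \cite[Theorem 4.2]{ShiZ25} describe, in terms of the coefficient matrices alone, the orders at which a combined feedback can stabilize. They use a positive definite proportional gain.

Our starting point is the main theorem of Chu and Mehrmann in \cite[Theorem 5]{ChuM26}. It allows a general $Q$ and lists the orders attainable by derivative feedback and by combined feedback. It assumes complete observability and an output matrix of full row rank, and it does not address stability. Without observability, derivative feedback is treated there only for the largest possible rank \cite[Theorem 2]{ChuM26}. We improve this main theorem in three ways, for real square systems with possibly singular $E$ and $Q$.
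\begin{itemize}
\item We remove both assumptions. In particular, we find all orders attainable by derivative feedback alone.
\item We find the attainable orders for every bound $p$ on the rank of the proportional gain (Theorem~\ref{thm:order}). The two parts of \cite[Theorem 5]{ChuM26} are the extreme cases of this result.
\item For every order and every $p$, we decide whether the closed loop can also be made asymptotically stable (Theorem~\ref{thm:stab}). To our knowledge, no such characterization was available for derivative feedback alone, even for completely observable systems.
\end{itemize}

Structure-preserving derivative feedback adds no dissipation. It can stabilize only by coupling undamped modes to the dissipation already present, and it can create new undamped modes at other frequencies. We show that, unless the system is lossless, generic gains create none. Moreover, each additional unit of order then removes as many undamped modes of nonzero frequency as one additional damper (Theorem~\ref{thm:modes}). Related results are the bound on the rank of a damping matrix by the multiplicity of an undamped eigenvalue \cite{AlaMT25}, and the theory of generic low-rank perturbations of structured pencils \cite{DeTMM19}. Our condensed form is a variant of those in \cite{ChuM25,ChuM26}, and the parity argument originates in \cite{ChuM26}.

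Section~\ref{S2} fixes the notation and states the problems. They are solved in Section~\ref{S3}, and Section~\ref{S4} concludes. The lemmas are proved in the appendix.

\section{Preliminaries and Problem Statement}\label{S2}

Consider
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $E,A\in\R^{n,n}$, $B\in\R^{n,m}$ and $C\in\R^{m,n}$. As in \cite{ChuM26}, the system is \emph{port-Hamiltonian} if $A=(J-R)Q$, $B=G-P$ and $C=(G+P)^TQ$ for real matrices with $J=-J^T$, $Q^TE=E^TQ\ge0$, $Q^TRQ=Q^TR^TQ\ge0$ and $Q^TP=0$. This is equivalent to the existence of $Q\in\R^{n,n}$ with
\begin{equation}\label{ph}
Q^TE=E^TQ\ge0,\quad Q^TA+A^TQ\le0,\quad C=B^TQ,\quad \ker Q\subseteq\ker A .
\end{equation}
Indeed, \eqref{ph} follows directly from the definition. Conversely, given \eqref{ph}, take $G=B$, $P=0$, and let $J$ and $-R$ be the skew-symmetric and symmetric parts of $AQ^+$. Here $Q^+$ is the Moore--Penrose inverse.

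The columns of $\Sn(L)$ and $\Tn(L)$ are bases of $\ker L$ and $\ker L^T$, and $L^*$ is the conjugate transpose. Blocks may be empty, and the $0\times0$ matrix counts as nonsingular. A square matrix $L$ is \emph{dissipative} if $L+L^*\le0$. In that case $\re(x^*Lx)=0$ implies $L^*x=-Lx$. Hence, for every $U$ with the same number of rows,
\begin{equation}\label{diss}
\ker L=\ker L^*,\qquad \ker(L-UU^*)=\ker L\cap\ker U^* .
\end{equation}
If $\cE=\cE^T\ge0$ and $\cA$ is dissipative, then \eqref{diss} gives the common nullspace property (cf.\ \cite{MehMW21})
\begin{equation}\label{rhp}
\ker(s\cE-\cA)=\ker\cE\cap\ker\cA\qquad\text{for }\re s>0 .
\end{equation}

The pencil $(E,A)$ is regular and of index at most one if and only if $\det(sE-A)$ is a nonzero polynomial of degree $\rank E$. An equivalent condition is that $\Tn^T(E)A\Sn(E)$ is nonsingular, see \cite{KunM24}. A regular pencil is \emph{asymptotically stable} if all its finite eigenvalues have negative real part.

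The feedback $u=Fy-K\dot y+\tilde u$, with $K,F\in\R^{m,m}$, gives the closed loop
\begin{equation}\label{cl}
E_K\dot x=A_Fx+B\tilde u,\quad y=Cx,\qquad E_K=E+BKC,\quad A_F=A+BFC .
\end{equation}
Its \emph{order} is $\rank E_K$. We call $(K,F)$ \emph{regularizing} if $(E_K,A_F)$ is regular and of index at most one. We call it \emph{admissible} if, in addition, \eqref{cl} is port-Hamiltonian. The closed loop is allowed to use a different matrix $Q$.

Given integers $r$ and $p\ge0$, we consider three problems.

a) \emph{Order assignment:} decide whether there is an admissible feedback of order $r$ with $\rank F\le p$.

b) \emph{Removal of undamped modes:} determine how far such feedbacks can reduce the multiplicities of the imaginary eigenvalues.

c) \emph{Stabilization:} decide whether one of these feedbacks makes the closed loop asymptotically stable.

\section{Main Results}\label{S3}

All conditions will be expressed in terms of $E,A,B,C$ only. Put
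\[
S_0=\Sn\left(\mat{E\\ C}\right),\qquad N=\Tn(E\Sn(C)),\qquad M=\Sn(\Tn^T(B)E),
\]
and $\hat A=N^TAM$, $\hat B=N^TB$, $\hat C=CM$. Define the integers
\begin{gather*}
\mu=\rank\hat A,\qquad r_0=\rank\mat{E\\ C}-\rank C,\\
r_1=2\rank\mat{E\\ C}-n+\rank\left(\Tn^T(\mat{E&B})AS_0\right),
\end{gather*}
and the gain
\[
K_0=-(\hat C^+)^T\,(\hat C^TB^+EM)\,\hat C^+ .
\]
We call \eqref{sys} \emph{lossless at infinity} if $u^T\hat C\xi=0$ for all real $\xi,u$ with $\hat A\xi+\hat Bu=0$. The basic solvability condition is
\begin{equation}\label{con}
\rank\mat{E&AS_0\\ C&0}=n .
\end{equation}
The kernel of this matrix always contains $\im S_0\times\{0\}$. Therefore \eqref{con} is equivalent to
\begin{equation}\label{con2}
x\in\ker E\cap\ker C,\quad Ax\in E\ker C\quad\Longrightarrow\quad x=0 .
\end{equation}

We need three lemmas for Problem a).

\begin{lemma}\label{lem:form}
Let \eqref{ph} and \eqref{con} hold. Then there are nonsingular $X,Y$ with
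\begin{gather*}
XEY=\diag(I_{n_1},0_{n_2},E_{33},I_{n_4}),\qquad X^{-T}QY=\diag(I_{n_1},I_{n_2},I_{n_3},0),\\
XAY=\mat{\cA&0\\ *&0},\quad XB=\mat{\cB\\ B_4},\quad CY=\mat{\cB^T&0},\quad \cB=\mat{0\\0\\B_3},
\end{gather*}
where $E_{33}=E_{33}^T\ge0$, the matrix $B_3\in\R^{n_3,m}$ has full row rank, and $\cA=[A_{ij}]_{i,j=1}^3$ is dissipative. Moreover, the following hold.

(i) $r_0=n_1+n_4$, and $\mat{A_{22}\\ A_{32}}$ has full column rank.

(ii) $K_0=K_0^T$ and $B_3K_0B_3^T=-E_{33}$.

(iii) Let $H=B_3(K-K_0)B_3^T$. If \eqref{cl} is port-Hamiltonian, then $H=H^T\ge0$. Conversely, if $H=H^T\ge0$ and $F=-WW^T$, then \eqref{cl} is port-Hamiltonian with the same $Q$.
\end{lemma}

The proof is in Section~\ref{A1}. With $\cE=\diag(I_{n_1},0_{n_2},0_{n_3})$, define the \emph{reduced pencil}
\[
\cP_{K,F}(s)=s\left(\cE+\cB(K-K_0)\cB^T\right)-\cA-\cB F\cB^T .
\]
Since $\cB(K-K_0)\cB^T=\diag(0,0,H)$, we have
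\begin{equation}\label{red}
X(sE_K-A_F)Y=\mat{\cP_{K,F}(s)&0\\ *&sI_{n_4}},\qquad \rank E_K=r_0+\rank H .
\end{equation}
Thus $(K,F)$ is regularizing exactly when $\cP_{K,F}$ is regular and of index at most one. In what follows, $H$ is as in Lemma~\ref{lem:form} and $\Phi=B_3FB_3^T$.

\begin{lemma}\label{lem:index}
Let \eqref{ph} and \eqref{con} hold, and put $d=r_1-r_0$. Then $d\ge0$, and there are $Z\in\R^{n_3,d}$ with $Z^TZ=I$ and a dissipative $\Delta\in\R^{d,d}$ with the following properties.

(i) $n-\mu=r_1-\rank\Delta$, and \eqref{sys} is lossless at infinity if and only if $\Delta=-\Delta^T$.

(ii) $(K,F)$ is regularizing if and only if $\rank(HZ)=\rank(H^TZ)=\rank H$ and
\[
T^T(\Delta+Z^T\Phi Z)S\ \text{ is nonsingular, where }\ S=\Sn(HZ),\ T=\Sn(H^TZ).
\]
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $\Delta\in\R^{d,d}$ be dissipative and let $0\le j\le\rank\Delta$, with $j$ even if $\Delta=-\Delta^T$. Then $S^T\Delta S$ is nonsingular for some $S\in\R^{d,j}$.
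\end{lemma}

These two lemmas are proved in Sections~\ref{A2} and \ref{A3}. We can now solve Problem a).

\begin{theorem}\label{thm:order}
Let \eqref{sys} be port-Hamiltonian, and let $r$ and $p\ge0$ be integers.

(i) An admissible feedback of order $r$ with $\rank F\le p$ exists if and only if \eqref{con} holds,
\begin{equation}\label{range}
\max\{r_0,\ n-\mu-p\}\le r\le r_1,
\end{equation}
and
\begin{equation}\label{parity}
r_1-r\ \text{ is even in the case that $p=0$ and \eqref{sys} is lossless at infinity.}
\end{equation}
The feedback can then be chosen in the form
\begin{equation}\label{gains}
K=K_0+VV^T,\quad F=-WW^T,\qquad V\in\R^{m,r-r_0},\quad W\in\R^{m,p}.
\end{equation}

(ii) A regularizing feedback of order $r$ with $\rank F\le p$, not necessarily structure preserving, exists if and only if \eqref{con} and \eqref{range} hold.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $(K,F)$ be regularizing of order $r$, with $\rank F\le p$. Suppose that $x\in\ker E\cap\ker C$ and $Ax=Ew$ with $Cw=0$. Then $E_Kx=0$ and $A_Fx=E_Kw$. Since $\Tn^T(E_K)A_F\Sn(E_K)$ is nonsingular, $x=0$. This proves \eqref{con}, so the lemmas apply.

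By \eqref{red}, $r-r_0=\rank H\ge0$. The matrices $S,T$ of Lemma~\ref{lem:index}(ii) have $d-\rank H=r_1-r$ columns, and so
\[
0\le r_1-r\le\rank(\Delta+Z^T\Phi Z)\le\rank\Delta+p .
\]
By Lemma~\ref{lem:index}(i) this gives \eqref{range}. Now let the feedback be admissible, let $p=0$, and let the system be lossless at infinity. Then $H$ is symmetric, so we may take $T=S$. The matrix $S^T\Delta S$ is nonsingular and skew-symmetric, so its size $r_1-r$ is even.

\emph{Sufficiency in (i).} Put $j=r_1-r$. By \eqref{range}, $0\le j\le\min\{d,\rank\Delta+p\}$. Choose $U\in\R^{d,p}$ such that $U^T\Sn(\Delta)$ has full rank, with $U\ne0$ if $d,p\ge1$. By \eqref{diss}, the dissipative matrix $\Delta-UU^T$ has rank $\min\{d,\rank\Delta+p\}$. It is skew-symmetric only if $d=0$, or if $p=0$ and $\Delta=-\Delta^T$. In both cases $j$ is even. Lemma~\ref{lem:comp} therefore gives $S\in\R^{d,j}$ with $S^T(\Delta-UU^T)S$ nonsingular. In \eqref{gains} take
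\[
V=B_3^+Z\Sn(S^T),\qquad W=B_3^+ZU .
\]
Then $H=Z\Sn(S^T)\Sn^T(S^T)Z^T\ge0$. Both $H$ and $HZ$ have rank $d-j=r-r_0$, and $\ker(HZ)=\im S$. Also $Z^T\Phi Z=-UU^T$. By Lemmas~\ref{lem:index}(ii) and \ref{lem:form}(iii), the feedback is admissible of order $r$.

\emph{Sufficiency in (ii).} In view of (i), only $p=0$ remains. Then $j=r_1-r\le\rank\Delta$, and the singular value decomposition of $\Delta$ gives $S,T\in\R^{d,j}$ with $T^T\Delta S$ nonsingular. Since $B_3$ has full row rank, we can choose $K$ with $H=Z\Sn(T^T)\Sn^T(S^T)Z^T$. Lemma~\ref{lem:index}(ii) shows that $(K,0)$ is regularizing of order $r$.
\end{proof}

\begin{remark}
The system is \emph{completely observable} if $\mat{\alpha E-\beta A\\ C}$ has rank $n$ for all complex $(\alpha,\beta)\ne(0,0)$. If this holds and $\rank C=m$, then $S_0$ is empty, \eqref{con} holds, $r_0=n-m$ and $r_1=n$. Furthermore, $\hat B$ and $\hat C$ are nonsingular, and losslessness at infinity means that $\hat B^{-1}\hat A\hat C^{-1}$ is skew-symmetric. The cases $p=0$ and $p=m$ of Theorem~\ref{thm:order}(i) are then parts (i) and (ii) of \cite[Theorem 5]{ChuM26}.
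\end{remark}

We turn to the imaginary eigenvalues. For $\omega\in\R$ put
\[
\kappa(\omega)=\dim\ker\mat{i\omega E-A\\ C},\qquad \nu(\omega)=\dim\ker(i\omega E_{K_0}-A),
\]
and let $\nu_*=\max_{\omega\ne0}\nu(\omega)$. Thus $\kappa$ counts the unobservable modes. The function $\nu$ refers to the pencil of least order $r_0$, which may be singular.

We call \eqref{sys} \emph{lossless} if, for all but finitely many real $\omega$,
\[
\re(u^*Cx)=0\quad\text{for all $x\in\C^n$, $u\in\C^m$ with }(i\omega E-A)x=Bu .
\]
For a regular pencil with transfer function $\Psi(s)=C(sE-A)^{-1}B$, this says that $\Psi(s)+\Psi(-s)^T=0$. Replacing $E$ by $E_K$ with $K=K^T$ replaces $u$ by $u+i\omega KCx$. This does not change $\re(u^*Cx)$, so it does not affect losslessness.

The next lemma, proved in Section~\ref{A4}, is the key step. It treats all frequencies at once.

\begin{lemma}\label{lem:one}
Let $\cE,\cA,\cB$ be any real matrices such that $\cE=\cE^T\ge0$, $\cA$ is dissipative, $\cB$ has $m$ columns, and $\ker\cE\cap\ker\cA\cap\ker\cB^T=\{0\}$. Put
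\[
\cL_\omega=\ker(i\omega\cE-\cA),\qquad e(\omega)=\max\{\dim(\cL_\omega\cap\ker\cB^T),\ \dim\cL_\omega-1\}.
\]

(i) For all $w\in\R^m$ outside a finite union of proper subspaces,
\[
\dim\ker(i\omega\cE-\cA+\cB ww^T\cB^T)=e(\omega)\qquad\text{for all }\omega\in\R .
\]

(ii) If the system $(\cE,\cA,\cB,\cB^T)$ is not lossless, then for all $v$ in a dense subset of $\R^m$,
\[
\dim\ker\left(i\omega(\cE+\cB vv^T\cB^T)-\cA\right)=e(\omega)\qquad\text{for all }\omega\in\R\setminus\{0\} .
\]
\end{lemma}

The following theorem answers Problem b).

\begin{theorem}\label{thm:modes}
Let \eqref{sys} be port-Hamiltonian, and let \eqref{con}, \eqref{range} and \eqref{parity} hold. Put $k=r-r_0$ and
\[
\gamma(0)=\max\{\kappa(0),\nu(0)-p\},\qquad
\gamma(\omega)=\max\{\kappa(\omega),\nu(\omega)-p-k\}\quad(\omega\ne0).
\]

(i) Every feedback of order $r$ with $\rank F\le p$, admissible or not, satisfies
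\begin{equation}\label{bound}
\dim\ker(i\omega E_K-A_F)\ge\gamma(\omega)\qquad\text{for all }\omega\in\R .
\end{equation}

(ii) Suppose that $p\ge1$, or $k=0$, or \eqref{sys} is not lossless. Then, for all $(V,W)$ in an open dense set of full measure, the feedback \eqref{gains} is admissible of order $r$ and gives equality in \eqref{bound} for all $\omega\in\R$.

(iii) Suppose that \eqref{sys} is lossless. Then all admissible feedbacks with $F=0$, whatever their order, give the same eigenvalues in the open left half plane. There are at most $r_0$ of them. Each such closed loop of order $r$ has at least $k$ eigenvalues on the imaginary axis. Here eigenvalues are counted with algebraic multiplicity.
\end{theorem}

\begin{proof}
We begin with three observations. First, by \eqref{red}, for $\omega\ne0$ the matrices $i\omega E_K-A_F$ and $\cP_{K,F}(i\omega)$ have the same nullity. Since $\cP_{K_0,0}(s)=s\cE-\cA$, we get
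\[
\nu(\omega)=\dim\cL_\omega,\qquad \kappa(\omega)=\dim(\cL_\omega\cap\ker\cB^T)\qquad(\omega\ne0).
\]
The triple $(\cE,\cA,\cB)$ satisfies the hypotheses of Lemma~\ref{lem:one}, by Lemma~\ref{lem:form}(i).

Second, for $\omega\ne0$ the last block row in \eqref{red} only determines the last block of the state, which does not enter the output. Also, every symmetric $H$ is produced by a symmetric $K$. Hence, whenever $H$ is symmetric, \eqref{sys} is lossless if and only if the system with pencil $\cP_{K,0}$, input matrix $\cB$ and output matrix $\cB^T$ is lossless.

Third, if $\cP$ is a regular pencil and $\Psi=\cB^T\cP^{-1}\cB$, then for every $m\times m$ polynomial matrix $\Xi$,
\begin{equation}\label{det}
\det(\cP+\cB\,\Xi\,\cB^T)=\det\cP\cdot\det(I+\Xi\Psi).
\end{equation}

(i) Feedback does not affect vectors in $\ker C$, which gives the bound $\kappa(\omega)$. For $\omega\ne0$, the matrix $\cP_{K,F}(i\omega)$ differs from $i\omega\cE-\cA$ by $\diag(0,0,i\omega H-\Phi)$, which has rank at most $k+p$. For $\omega=0$, the difference $A_F-A$ has rank at most $p$.

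(ii) Every feedback \eqref{gains} preserves the pH structure and has order at most $r$. It is therefore admissible of order $r$ exactly when the coefficient of $s^r$ in $\det(sE_K-A_F)$ is nonzero. This coefficient is a polynomial in $(V,W)$, and it is not the zero polynomial by Theorem~\ref{thm:order}(i).

Next consider $\omega=0$. If $A_Fx=0$ with $x$ real, then $0\ge x^TQ^TAx=\|W^TCx\|^2$. Hence $\ker A_F=\ker A\cap\ker(W^TC)$. The matrix $C\Sn(A)$ has rank $\nu(0)-\kappa(0)$. So $\dim\ker A_F=\gamma(0)$ whenever $W^TC\Sn(A)$ has its largest possible rank $\min\{p,\nu(0)-\kappa(0)\}$. It follows that admissibility of order $r$ and equality at $\omega=0$ both hold on an open dense set $\Omega_1$ of pairs $(V,W)$.

We now construct a dense set $\Omega_2$ on which equality holds for all $\omega\ne0$. Adding $\cB vv^T\cB^T$ to $\cE$, or subtracting $\cB ww^T\cB^T$ from $\cA$, preserves the hypotheses of Lemma~\ref{lem:one} and the spaces $\cL_\omega\cap\ker\cB^T$. Choose the columns $w_1,\dots,w_p$ of $W$ one after the other by Lemma~\ref{lem:one}(i). With $\cA_W=\cA-\cB WW^T\cB^T$, this gives
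\begin{equation}\label{afterW}
\dim\ker(i\omega\cE-\cA_W)=\max\{\kappa(\omega),\nu(\omega)-p\}\qquad(\omega\ne0).
\end{equation}
If $k=0$, the construction is complete.

Let $k\ge1$. We claim that $(\cE,\cA_W,\cB,\cB^T)$ is not lossless, provided that $w_1$ avoids one more proper subspace. For $p=0$ this is the hypothesis, and there is nothing to choose. For $p\ge1$, let $\cP$ be the reduced pencil of one fixed admissible feedback of order $r$, and let $\Psi=\cB^T\cP^{-1}\cB$. If $\Psi$ were zero, \eqref{det} would give $\det(s\cE-\cA)=\det\cP$. The right-hand side has degree $n_1+k>\rank\cE$, which is impossible. Hence, for every $w_1$ outside a proper subspace, there is $u_0$ such that $w_1^T\Psi(s)u_0$ is a nonzero rational function. For all but finitely many $\omega$, the vector $x=\cP(i\omega)^{-1}\cB u_0$ is defined and satisfies $(i\omega\cE-\cA_W)x=\cB u$ for some $u$, and
\[
\re(u^*\cB^Tx)=-\re(x^*\cA_Wx)\ge|w_1^T\cB^Tx|^2=|w_1^T\Psi(i\omega)u_0|^2>0 .
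\]
This proves the claim.

Adding $\cB vv^T\cB^T$ to $\cE$ does not affect losslessness. We may therefore choose the $k$ columns of $V$ one after the other by Lemma~\ref{lem:one}(ii). Starting from \eqref{afterW}, we obtain the nullity $\gamma(\omega)$ for all $\omega\ne0$. Each column ranges over a dense set once the previous columns are fixed. So the resulting set $\Omega_2$ is dense.

The set of all $(V,W)$ with the properties asserted in (ii) contains $\Omega_1\cap\Omega_2$, and so it is dense. It is defined by polynomial and rank conditions and a quantifier over $\omega$. By the Tarski--Seidenberg theorem it is semialgebraic. Its complement is then semialgebraic with empty interior, and thus lies in a proper algebraic set \cite[Chapter 2]{BocCR98}. This proves (ii).

(iii) Let $(K,0)$ be admissible, and put $\cP=\cP_{K,0}$ and $\Psi=\cB^T\cP^{-1}\cB$. By Lemma~\ref{lem:form}(iii), $H=H^T\ge0$. By \eqref{rhp}, the regular pencil $\cP$ has no eigenvalue with positive real part, so $\Psi$ has no pole there. Losslessness gives $\Psi(s)=-\Psi(-s)^T$. Hence $\Psi$ has no pole with negative real part either. By \eqref{det}, every zero of $\det\cP$ in the open left half plane is a zero of $\det(\cP+\cB\,\Xi\,\cB^T)$ of at least the same multiplicity, for every polynomial matrix $\Xi$.

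If $(K',0)$ is also admissible, take $\Xi=s(K'-K)$ and then exchange the roles of $K$ and $K'$. This shows that the eigenvalues in the open left half plane agree. Next take $\Xi=I-s(K-K_0)$. The resulting pencil is $s\cE-\cA+\cB\cB^T$. It is regular by \eqref{diss} and \eqref{rhp}, and its determinant has degree at most $n_1\le r_0$. This bounds the number of eigenvalues in the open left half plane. By \eqref{red}, the closed loop has the finite eigenvalues of $\cP$ and $n_4$ further zero eigenvalues. So at least $r-r_0$ of its $r$ finite eigenvalues lie on the imaginary axis.
\end{proof}

The solution of Problem c) follows.

\begin{theorem}\label{thm:stab}
Let \eqref{sys} be port-Hamiltonian, and let $r$ and $p\ge0$ be integers. There is an admissible feedback of order $r$ with $\rank F\le p$ and an asymptotically stable closed loop if and only if \eqref{con}, \eqref{range} and \eqref{parity} hold, together with the following conditions:

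(a) $\kappa(\omega)=0$ for all $\omega\in\R$;

(b) $\rank A\ge n-p$ and $r+p\ge r_0+\nu_*$;

(c) $p\ge1$, or $r=r_0$, or \eqref{sys} is not lossless.

\noindent In this case almost every feedback \eqref{gains} has these properties.
\end{theorem}

\begin{proof}
Since $\nu(0)=n-\rank A$, conditions (a) and (b) together say that $\gamma$ vanishes identically. Necessity therefore follows from Theorem~\ref{thm:order}(i) and Theorem~\ref{thm:modes}(i),(iii). Conversely, by Theorem~\ref{thm:modes}(ii), almost every feedback \eqref{gains} is admissible of order $r$ and leaves no imaginary eigenvalue. By \eqref{rhp} and \eqref{red}, there is no eigenvalue with positive real part.
\end{proof}

We record what this means when the order is not prescribed. An admissible feedback with an asymptotically stable closed loop is called \emph{stabilizing}.

\begin{corollary}\label{cor}
Let \eqref{sys} be port-Hamiltonian.

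(i) Suppose that the system is not lossless. A stabilizing feedback exists if and only if \eqref{con} holds and $\kappa=0$. The least rank of $F$ among all stabilizing feedbacks is then
\[
\max\{n-\rank A,\ \nu_*-(r_1-r_0)\}.
\]
In particular, a completely observable system that is not lossless has a stabilizing feedback with $F=0$ if and only if $A$ is nonsingular.

(ii) A lossless system has a stabilizing feedback with $F=0$ if and only if $(K_0,0)$ is stabilizing.
\end{corollary}

\begin{proof}
(i) Under \eqref{con}, the order $r=r_1$ satisfies \eqref{range} and \eqref{parity} for every $p$, by Lemma~\ref{lem:index}. It is also the most favourable order in condition (b). So Theorem~\ref{thm:stab} gives the criterion and the formula. Complete observability implies \eqref{con}, $\kappa=0$ and $r_1-r_0=\rank C$. Finally, $\nu(\omega)\le\kappa(\omega)+\rank C$ for all $\omega$.

(ii) By condition (c), a stabilizing feedback with $F=0$ has order $r_0$. Then $H=0$, so its reduced pencil is that of $(K_0,0)$.
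\end{proof}

The gains can be constructed without knowing $Q$ or the condensed form.

\begin{algorithm}
i) Compute $S_0,N,M$, and from them $r_0$, $r_1$, $\mu$ and $K_0$.

ii) Choose $(r,p)$ satisfying the conditions of Theorem~\ref{thm:stab}.

iii) Draw $V\in\R^{m,r-r_0}$ and $W\in\R^{m,p}$ with independent Gaussian entries, and form \eqref{gains}.

\noindent In exact arithmetic, the result is stabilizing and of order $r$ with probability one.
\end{algorithm}

\begin{example}
Let
\[
E=\diag(0,1,1,1),\quad A=\mat{0&0&0&-1\\0&0&1&0\\0&-1&0&0\\1&0&0&-1},\quad B=C^T=\mat{0\\ I_3},\quad Q=I .
\]
This system is not completely observable. We may take $N=M=I$, so that $\hat A=A$, and we find $r_0=0$, $r_1=2$ and $\mu=4$. If $A\xi+Bu=0$, then $\xi_4=0$ and $u^TC\xi=-\xi^TA\xi=\xi_4^2=0$. So the system is lossless at infinity, although $A$ is not skew-symmetric. Admissible derivative feedback attains exactly the orders $0$ and $2$. Order $1$ becomes attainable with a proportional gain of rank one. No regularizing feedback has order $3=\rank E$.
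\end{example}

\begin{example}
For $\ell\ge1$ let $J_\ell=\mat{0&I_\ell\\-I_\ell&0}$, $Q=I$, and
\[
E=\diag(I_{2\ell},0_{2\ell},0),\quad A=\mat{0&-I_{2\ell}&0\\ I_{2\ell}&J_\ell&0\\0&0&-1},\quad B=C^T=\mat{0\\ I_{2\ell+1}} .
\]
This system is completely observable and not lossless, and $A$ is nonsingular. Here $K_0=0$, $r_0=n-\mu=2\ell$, $r_1=4\ell+1$ and $\hat A=\diag(J_\ell,-1)$. The finite eigenvalues are $\pm i$, with $\nu(\pm1)=\ell$. Admissible derivative feedback attains every order from $2\ell$ to $4\ell+1$, but it can stabilize exactly at the orders $r\ge3\ell$. For $r<3\ell$, the least possible geometric multiplicity of $\pm i$ is $3\ell-r$.

If the last state and the last port are deleted, the system becomes lossless. Admissible derivative feedback then attains only the even orders from $2\ell$ to $4\ell$, and it never stabilizes. With $p=1$, stabilization is possible exactly for $3\ell-1\le r\le4\ell$.
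\end{example}

\section{Concluding Remarks}\label{S4}

For real square pH descriptor systems, we have determined the orders attainable by structure-preserving regularizing output feedback, with and without asymptotic stability, for every bound on the rank of the proportional gain. No observability assumption is needed. Among the conditions obtained, only the parity condition \eqref{parity} and the losslessness condition (c) of Theorem~\ref{thm:stab} use the requirement that the structure be preserved, and both concern pure derivative feedback. The results give no lower bound on the stability margin, and they do not minimize the rank or the norm of the derivative gain.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:form}}\label{A1}

The transformation $(E,A,B,C,Q)\mapsto(XEY,XAY,XB,CY,X^{-T}QY)$ preserves \eqref{ph} and \eqref{con}. We first split off the kernel of $Q$, as is customary, see \cite{MehU23}. Transform $Q$ to $\diag(I,0)$. Then \eqref{ph} gives
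\[
E=\mat{E_a&0\\ E_b&E_c},\quad A=\mat{A_a&0\\ *&0},\quad B=\mat{B_a\\ B_4},\quad C=\mat{B_a^T&0},
\]
with $E_a=E_a^T\ge0$ and $A_a$ dissipative. A vector in $\ker E\cap\ker Q$ lies in $\ker A\cap\ker C$, so it is zero by \eqref{con2}. Hence $E_c$ is nonsingular. Multiplication from the right by $\mat{I&0\\-E_c^{-1}E_b&E_c^{-1}}$ turns $E$ into $\diag(E_a,I)$ and leaves $Q$, $A$ and $C$ unchanged.

Let $Y_2$ be a basis of $\ker E_a\cap\ker B_a^T$. Extend it to a basis $[Y_1\ Y_2]$ of $\ker B_a^T$ with $Y_1^TE_aY_1=I$. Complete this to a nonsingular matrix $Y_a=[Y_1\ Y_2\ Y_3]$. After replacing $Y_3$ by $Y_3-Y_1Y_1^TE_aY_3$, we have $Y_1^TE_aY_3=0$. The congruence with $\diag(Y_a,I)$ now gives the asserted form. The matrix $B_3=Y_3^TB_a$ has full row rank, because $B_a^T$ is injective on $\im Y_3$.

(i) In the new coordinates, $\ker C$ consists of blocks $1,2,4$, the space $E\ker C$ consists of blocks $1,4$, and $\ker E\cap\ker C$ is block $2$. So $r_0=\dim(E\ker C)=n_1+n_4$, and \eqref{con2} is the stated rank condition.

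(ii) The columns of $M$ span $\{x:Ex\in\im B\}$. In the new coordinates, a vector in this space has $x_1=0$. Its components $x_2,x_3$ can be prescribed arbitrarily: take $u=B_3^+E_{33}x_3$ and $x_4=B_4u$. Hence the block rows $M_1,\dots,M_4$ of $Y^{-1}M$ satisfy
\begin{equation}\label{Mrows}
M_1=0,\qquad \mat{M_2\\ M_3}\ \text{has full row rank}.
\end{equation}
In the original coordinates, $BB^+EM=EM$ and $C=B^TQ$ give
\[
\hat C^TB^+EM=M^TQ^TEM=M_3^TE_{33}M_3 .
\]
Moreover, $\hat C=B_3^TM_3$ is a full rank factorization, so $M_3\hat C^+=(B_3^+)^T$. Therefore $K_0=-B_3^+E_{33}(B_3^+)^T$, which proves (ii).

(iii) We work in the new coordinates, where $H=E_{33}+B_3KB_3^T$. Suppose that the closed loop satisfies \eqref{ph} with some matrix $\tilde Q$. For $\xi\in\R^{n_3}$ put
\[
u_\xi=B_3^+H\xi,\qquad x_\xi=(0,\ 0,\ \xi,\ B_4u_\xi-B_4KB_3^T\xi).
\]
Then $E_Kx_\xi=Bu_\xi$ and $Cx_\xi=B_3^T\xi$. Since $C=B^T\tilde Q$,
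\[
x_\eta^T\tilde Q^TE_Kx_\xi=(Cx_\eta)^Tu_\xi=\eta^TH\xi\qquad\text{for all }\xi,\eta .
\]
As $\tilde Q^TE_K$ is symmetric and positive semidefinite, so is $H$. For the converse, note that $Q^TE_K=\diag(I,0,H,0)$, that $Q^TA_F=Q^TA-C^TWW^TC$, and that $\ker Q\subseteq\ker A\cap\ker C\subseteq\ker A_F$. \qed

\subsection{Proof of Lemma~\ref{lem:index}}\label{A2}

We use the coordinates of Lemma~\ref{lem:form}. This does not affect $r_0$, $r_1$, $\mu$ or losslessness at infinity. By \eqref{diss}, an orthogonal congruence in block $2$ gives $A_{22}=\diag(L_{11},0_z)$ with $L_{11}$ nonsingular. The symmetric part of $\cA$ is semidefinite and has a zero diagonal block of size $z$. So the corresponding rows and columns of this symmetric part vanish, and
\[
L:=\mat{A_{22}&A_{23}\\ A_{32}&A_{33}}=\mat{L_{11}&0&L_{13}\\0&0&-\Gamma^T\\ L_{31}&\Gamma&A_{33}} .
\]
By Lemma~\ref{lem:form}(i), $\Gamma\in\R^{n_3,z}$ has full column rank. Both $S_0$ and $\Tn([E\ B])$ span block $2$. Hence
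\[
r_1=2(n-n_2)-n+(n_2-z)=r_0+n_3-z ,
\]
and $d=n_3-z\ge0$. Let $Z$ be an orthonormal basis of $\ker\Gamma^T$, and put
\[
\tilde A=A_{33}-L_{31}L_{11}^{-1}L_{13},\qquad \Delta=Z^T\tilde AZ .
\]
We have $\xi^T\tilde A\xi=\zeta^TL\zeta$ for $\zeta=(-L_{11}^{-1}L_{13}\xi,0,\xi)$. So $\tilde A$ and $\Delta$ are dissipative.

(ii) Let $\tilde S=\Sn(H)$ and $\tilde T=\Tn(H)$. The pencil $\cP_{K,F}$ is regular and of index at most one if and only if
\[
\mat{A_{22}&A_{23}\tilde S\\ \tilde T^TA_{32}&\tilde T^T(A_{33}+\Phi)\tilde S}
\]
is nonsingular. Eliminating $L_{11}$ reduces this matrix to
\begin{equation}\label{saddle}
\mat{0&-\Gamma^T\tilde S\\ \tilde T^T\Gamma&\tilde T^T(\tilde A+\Phi)\tilde S}.
\end{equation}
For \eqref{saddle} to be nonsingular, $\Gamma^T\tilde S$ and $\Gamma^T\tilde T$ must have rank $z$. The first condition means that $\ker H+\im Z=\R^{n_3}$, that is, $\rank(HZ)=\rank H$. The second means that $\rank(H^TZ)=\rank H$. If both hold, we can choose the bases as $\tilde S=[S_1\ \ ZS]$ and $\tilde T=[T_1\ \ ZT]$ with $\Gamma^TS_1=\Gamma^TT_1=I_z$. Then \eqref{saddle} becomes
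\begin{equation}\label{saddle2}
\mat{0&-I_z&0\\ I_z&*&*\\0&*&T^T(\Delta+Z^T\Phi Z)S}.
\end{equation}
Its rank is $2z+\rank\left(T^T(\Delta+Z^T\Phi Z)S\right)$, which proves (ii).

(i) We may let $N$ select the block rows $2$ and $3$. The last block columns of $A$ and $C$ vanish, so \eqref{Mrows} gives
\[
\hat A=L\mat{M_2\\ M_3},\qquad \hat B=\mat{0\\ B_3},\qquad \hat C=B_3^TM_3 ,
\]
and $\mu=\rank L$. The elimination above, with $H=0$ and $\Phi=0$, shows by \eqref{saddle2} that $\mu=(n_2-z)+2z+\rank\Delta$. Hence $n-\mu=r_1-\rank\Delta$.

Finally, by \eqref{Mrows}, the solutions of $\hat A\xi+\hat Bu=0$ correspond to the tuples $(x_2',x_2'',x_3,u)$ with
\[
x_2'=-L_{11}^{-1}L_{13}x_3,\qquad \Gamma^Tx_3=0,\qquad \Gamma x_2''+\tilde Ax_3+B_3u=0 .
\]
Since $B_3$ has full row rank, every vector $x_3=Z\eta$ with $\eta\in\R^d$ occurs. For such a solution, $u^T\hat C\xi=x_3^TB_3u=-\eta^T\Delta\eta$. This vanishes for all $\eta$ exactly when $\Delta$ is skew-symmetric. \qed

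\subsection{Proof of Lemma~\ref{lem:comp}}\label{A3}

By \eqref{diss}, $\Delta$ is orthogonally congruent to the direct sum of a nonsingular matrix and a zero matrix. So we may assume that $\Delta$ is nonsingular. If $\Delta$ is skew-symmetric, its real Schur form is block diagonal with nonsingular $2\times2$ blocks, and we select $j/2$ of them.

Let $\Sigma=\Delta+\Delta^T\ne0$. The cases $j=0$ and $j=d$ are trivial. By induction, it suffices to find, for $d\ge2$, a hyperplane $v^\perp$ on which the compression of $\Delta$ is nonsingular and not skew-symmetric.

The compression is singular if and only if $\Delta x\in\operatorname{span}\{v\}$ for some nonzero $x\perp v$, that is, if and only if $v^T\Delta^{-1}v=0$. Since $\Delta^{-1}+\Delta^{-T}=\Delta^{-1}\Sigma\Delta^{-T}\ne0$, it is nonsingular for all $v$ in a nonempty open set. Since $\Sigma$ is semidefinite, the compression is skew-symmetric only if $v^\perp\subseteq\ker\Sigma$. This happens for at most one direction $v$. As $d\ge2$, a suitable $v$ exists. \qed

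\subsection{Proof of Lemma~\ref{lem:one}}\label{A4}

Let $\cK=\ker\cE\cap\ker\cA$, taken over $\C$. The kernel of $s\cE-\cA$ always contains $\cK$, and by \eqref{rhp} it equals $\cK$ for $\re s>0$. So it equals $\cK$ for all but finitely many $s\in\C$. In particular, there are only finitely many distinct spaces $\cL_\omega$, and $\cK$ is one of them.

If $\cB^T\cL_\omega\ne\{0\}$, then the real vectors $w$ with $w^T\cB^T\cL_\omega=\{0\}$ form a proper subspace of $\R^m$. Let $\mathcal U$ be the union of these finitely many subspaces. Then
\begin{equation}\label{cut}
\dim\left(\cL_\omega\cap\ker(w^T\cB^T)\right)=e(\omega)\qquad\text{for all }w\notin\mathcal U,\ \omega\in\R .
\end{equation}

(i) The matrix $\cA-i\omega\cE$ is dissipative. By \eqref{diss}, the kernel in (i) is the space in \eqref{cut}.

(ii) Suppose first that $\cK=\{0\}$. Then the pencil is regular, and we put $\Psi(s)=\cB^T(s\cE-\cA)^{-1}\cB$. Since the system is not lossless, there is a real $\omega_0$ such that $i\omega_0$ is not an eigenvalue and $\Theta=\Psi(i\omega_0)+\Psi(i\omega_0)^*\ne0$. Dissipativity of $\cA$ gives $\Theta\ge0$. In this case we add the proper subspace $\{v\in\R^m:\Theta v=0\}$ to $\mathcal U$. For $v\notin\mathcal U$, the rational function $\omega\mapsto\re\left(v^T\Psi(i\omega)v\right)$ is then nonzero at $\omega_0$, so it has only finitely many real zeros.

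Now let $\cK$ be arbitrary, fix $v\notin\mathcal U$, and put $b=\cB v$. We claim that, for all but finitely many $t>0$,
\begin{equation}\label{claim}
\ker\left(i\omega(\cE+tbb^T)-\cA\right)=\cL_\omega\cap\ker b^T\qquad\text{for all }\omega\ne0 .
\end{equation}
By \eqref{cut}, the vectors $\sqrt t\,v$ then have the required property. They come arbitrarily close to $v$, and the complement of $\mathcal U$ is dense, so (ii) follows.

Equality in \eqref{claim} can fail at $(t,\omega)$ only if the left-hand side contains a vector $x$ with $b^Tx\ne0$. Scale $x$ so that $-i\omega t\,b^Tx=1$. Then
\begin{equation}\label{bad}
(i\omega\cE-\cA)x=b,\qquad b^Tx=\frac{i}{\omega t}.
\end{equation}
By \eqref{diss}, the range of $i\omega\cE-\cA$ is orthogonal to $\cL_\omega$. Hence $b^T\cL_\omega=\{0\}$.

If $\cK\ne\{0\}$, this is impossible. Indeed, $\cK\subseteq\cL_\omega$, and $\cB^T$ is injective on $\cK$ by hypothesis, so $b^T\cK\ne\{0\}$ because $v\notin\mathcal U$. In this case \eqref{claim} holds for all $t>0$.

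Let $\cK=\{0\}$. Since $b^T\cL_\omega=\{0\}$, the number $b^Tx$ is the same for all solutions $x$ of the first equation in \eqref{bad}. So each $\omega$ excludes at most one value of $t$. Moreover, either $i\omega$ is an eigenvalue of the regular pencil $(\cE,\cA)$, or $b^Tx=v^T\Psi(i\omega)v$ and \eqref{bad} forces $\re\left(v^T\Psi(i\omega)v\right)=0$. Each alternative occurs for only finitely many $\omega$. Thus only finitely many values of $t$ are excluded, which proves \eqref{claim}. \qed

\end{document}
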